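# Optimal Unbiased Linear Sensor Fusion with Collective Observability: A Proof by Row Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unbiased linear fusion of local state estimates that reach a remote estimator over lossy channels. The process is assumed to be collectively observable, and the joint error covariance may be singular. Wu, Ding, Li and Shi used a semidefinite relaxation and strong duality to show that the optimal coefficients can be found from a linear program. We prove their theorem with two rounds of row operations, after which the solutions of both problems can be read off. No optimality criterion or generalized inverse is needed. We also recover their closed-form coefficients and, for steady-state local filters satisfying their condition on the arrival rates, their stability result.

*Key words:* Sensor fusion, state estimation, collective observability, lossy channel, singular covariance.

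## 1 Introduction

In a large sensor network, a single sensor usually sees only part of the monitored process, and its packets may be lost. The remote estimator must therefore assemble the state from estimates that are partial, correlated and of different ages. This paper concerns the best linear weights for doing so.

Matrix-weighted fusion of local Kalman filters was studied by Sun and Deng (2004). General fusion rules based on best linear unbiased estimation were developed by Li et al. (2003) and Zhu et al. (2004). Wu et al. (2020) treated lossy channels under collective observability, where the joint error covariance can be singular. Their main result, Theorem 1 of that paper, reduces the choice of weights to a linear program (LP). Its proof introduces a semidefinite relaxation, shows that the relaxation is tight, derives the Karush–Kuhn–Tucker conditions and checks Slater's condition.

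Shorter proofs are available from statistics, because the constraints of this LP are the equations of Rao (1971) for a best linear unbiased estimator. Elementary derivations of that characterization were given by Puntanen et al. (2000) and Baksalary (2004). The shortest arguments we know are of two kinds. The first treats the equations as a bordered linear system and combines a range or kernel computation with completion of the square. The second shows that an unbiased estimator is optimal exactly when it is uncorrelated with every linear unbiased estimator of zero. It then constructs such an estimator by the covariance adjustment of Rao (1967), and translates the criterion into a matrix equation; see Sengupta and Jammalamadaka (2003).

These arguments have three things to establish:

1. **Necessity:** an optimal weight satisfies the LP constraints for some multiplier.
2. **Sufficiency:** a weight satisfying the constraints is optimal.
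3. **Solvability:** the constraints have a solution, although the covariance may be singular.

Our contributions are the following.

1. Under collective observability, we settle all three points with **one change of basis**, in which both problems are solved by inspection (**Theorem 1**). The only tools are row reduction and the Gram–Schmidt process.
2. Under the same assumption, we deduce the **closed-form coefficients** (**Theorem 2**), for which Wu et al. (2020) appeal to a theorem of Albert (1973).
3. For steady-state local filters and sufficiently high arrival rates, we also prove **stability** without the relaxation (**Proposition 1**).

The results are not new, and both row operations are classical. The first is the usual reduction of a linear model to canonical form. The second is Rao's covariance adjustment, which appears in two-sensor fusion as the formula of Bar-Shalom and Campo (1986). Related reductions are used numerically by Paige (1979). What we offer is the arrangement of the proof. Compared with the closest argument, the second one above, it keeps the adjustment and drops both the optimality criterion and its translation. This saving is modest, while the saving over the duality proof is large.

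Section 2 describes the model and the two optimization problems. Section 3 contains the results, Section 4 works through an example, and Section 5 concludes.

### Notations

The transpose, Moore–Penrose inverse, spectral norm and spectral radius of a matrix $X$ are $X'$, $X^\dagger$, $\|X\|$ and $\rho(X)$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $\mathrm{Diag}(X,Y)$ for a block diagonal matrix. Random variables that agree almost surely are identified.

## 2 Preliminaries

We use the model of Wu et al. (2020), in which $N$ sensors filter their own measurements and send the results to a remote estimator.

### 2.1 Process and sensor models

The state $x_k\in\mathbb R^n$ and the measurements obey

$$
x_{k+1}=Ax_k+w_k,\qquad y_k^{(i)}=C_ix_k+v_k^{(i)},\qquad i=1,\dots,N .
$$

The Gaussian initial state and the white noises $w_k\sim\mathcal N(0,Q)$ and $v_k^{(i)}\sim\mathcal N(0,R_i)$, with $R_i>0$, are mutually uncorrelated.

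**Assumption 1 (Collective observability).** The pair $(A,[C_1'\ \cdots\ C_N']')$ is observable.

Equivalently, the unobservable subspaces $\mathcal U_i=\bigcap_{t\ge0}\ker(C_iA^t)$ have intersection $\{0\}$. Wu et al. also require $Q>0$, which our proofs do not use.

Let the columns of $V_{i,o}$ be an orthonormal basis of $\mathcal U_i^\perp$, and put $A_{i,o}=V_{i,o}'AV_{i,o}$. Since $\mathcal U_i$ is $A$-invariant,

$$
V_{i,o}'A=A_{i,o}V_{i,o}' . \tag{1}
$$

Sensor $i$ runs a Kalman filter for $V_{i,o}'x_k$, whose output is denoted by $\hat\chi_k^{(i)}$.

### 2.2 Communication over lossy channels

The packet carrying $\hat\chi_k^{(i)}$ arrives with probability $\lambda_i\in(0,1]$. Arrivals are independent across sensors and times, and independent of the initial state and the noises. The holding time $\tau_k^{(i)}$ is the age at time $k$ of the newest packet received from sensor $i$. The estimates at time $0$ count as received, so that it is always defined.

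### 2.3 Sensor fusion at the remote estimator

The remote estimator propagates the newest packets to time $k$ and forms a weighted sum:

$$
\hat x_k^{(i)}=V_{i,o}A_{i,o}^{\tau_k^{(i)}}\hat\chi^{(i)}_{k-\tau_k^{(i)}},\qquad
\hat x_k=\sum_{i=1}^N W^{(i)}\hat x_k^{(i)} .
$$

Define the $nN\times n$ matrices

$$
W=[W^{(1)}\ \cdots\ W^{(N)}]',\qquad
V_o=[V_{1,o}V_{1,o}'\ \cdots\ V_{N,o}V_{N,o}']' .
$$

The coefficient matrix $W$ is called *unbiased* if $W'V_o=I$.

### 2.4 Error covariance of the fused estimate

Fix a time $k$ and an arrival history. Expectations are conditional on this history, except in Proposition 1. Stack the local errors $\varepsilon^{(i)}=V_{i,o}V_{i,o}'x_k-\hat x_k^{(i)}$ into a vector $\varepsilon\in\mathbb R^{nN}$, and let

$$
\Sigma=\mathbb E[\varepsilon\varepsilon'] .
$$

This is the matrix defined in Eq. (20) of Wu et al. (2020). For unbiased $W$ we have $x_k-\hat x_k=W'\varepsilon$, so the error covariance of $\hat x_k$ is $W'\Sigma W$.

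### 2.5 Problem formulation

The following are Problems 1 and 3 of Wu et al. (2020).

**Problem 1 (Optimal unbiased fusion).**

$$
\min_{W\in\mathbb R^{nN\times n}}\ \operatorname{tr}(W'\Sigma W)\qquad\text{s.t.}\quad W'V_o=I .
$$

**Problem 2 (Linear program).**

$$
\max_{W\in\mathbb R^{nN\times n},\ \Lambda\in\mathbb R^{n\times n}}\ \tfrac12\operatorname{tr}\Lambda\qquad\text{s.t.}\quad W'V_o=I,\quad 2\Sigma W=V_o\Lambda' .
$$

## 3 Main results

### 3.1 Optimal fusion coefficients

**Theorem 1.** *Under Assumption 1, Problems 1 and 2 both have optimal solutions, and their optimal values are equal. A matrix $W$ solves Problem 1 if and only if $(W,\Lambda)$ solves Problem 2 for some $\Lambda$.*

*Moreover, all optimal $W$ have the same error covariance $P_k^*$, and $P_k^*\preceq W'\Sigma W$ for every unbiased $W$. Every feasible pair of Problem 2 is optimal and has $\Lambda=2P_k^*$.*

**Proof.** If $V_oz=0$, then $z$ lies in every $\mathcal U_i$, so $z=0$. Row reduction therefore gives an invertible $T$ with $TV_o=\begin{bmatrix}I\\0\end{bmatrix}$. Write $T\varepsilon=\begin{bmatrix}a\\r\end{bmatrix}$ with $a\in\mathbb R^n$. (Empty blocks are allowed.)

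By Gram–Schmidt, choose $\xi=Dr$ whose entries are an orthonormal basis, for the inner product $\mathbb E[\alpha\beta]$, of the span of the entries of $r$. Then $a-\mathbb E[a\xi']Dr$ is orthogonal to $\xi$, hence to $r$. Replacing $a$ by this vector subtracts combinations of the lower rows of $T$ from its first $n$ rows. This keeps $T$ invertible, and it does not change $TV_o$, whose lower rows are zero. We may thus assume that

$$
TV_o=\begin{bmatrix}I\\0\end{bmatrix},\qquad T\Sigma T'=\mathrm{Diag}(P,S),
$$

where $P=\mathbb E[aa']$ and $S=\mathbb E[rr']$.

Substitute $W=T'\begin{bmatrix}Y\\X\end{bmatrix}$. The constraint $W'V_o=I$ becomes $Y=I$, and then

$$
W'\Sigma W=P+X'SX,\qquad
T(2\Sigma W-V_o\Lambda')=\begin{bmatrix}2P-\Lambda'\\2SX\end{bmatrix}. \tag{2}
$$

So Problem 1 is to minimize $\operatorname{tr}P+\mathbb E\|X'r\|^2$ over all $X$, and the constraints of Problem 2 are $\Lambda=2P$ and $SX=0$. Since $SX=\mathbb E[r(X'r)']$ and $\mathbb E\|X'r\|^2=\operatorname{tr}(X'SX)$, either of these two quantities vanishes exactly when the other does. Both problems are therefore solved by precisely those $X$ with $SX=0$, for example $X=0$, and both have value $\operatorname{tr}P$. The remaining claims follow from (2) with $P_k^*=P$. ∎

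**Remark 1.** The objective of Problem 2 is constant on its feasible set, so it is enough to solve its linear equations. The proof applies to any $V_o$ of full column rank and any positive semidefinite $\Sigma$, since every such $\Sigma$ is the covariance of a random vector.

### 3.2 Stability of the fused estimate

For stability we adopt two further hypotheses of Wu et al. (2020). The first is that the local filters are *in steady state*: their gains and the joint covariance of their errors do not depend on $k$. The second is a condition of the type introduced by Sinopoli et al. (2004).

**Assumption 2.** $(1-\min_i\lambda_i)\,\rho^2(A)<1$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that the local filters are in steady state. Then $\lim_{k\to\infty}\operatorname{tr}\mathbb E[P_k^*]$ exists and is finite, where the expectation is over the arrivals.*

The proof is in Appendix A.

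### 3.3 Closed-form coefficients

Since $V_o$ has full column rank, $G:=V_o'^\dagger=V_o(V_o'V_o)^{-1}$ is unbiased. The matrix $M:=I-V_oV_o^\dagger=I-GV_o'$ is the orthogonal projector whose kernel is the range of $V_o$.

**Theorem 2.** *Under Assumption 1, Problem 1 is solved by*

$$
W^*=[I-(M\Sigma M)^\dagger M\Sigma]\,V_o'^\dagger .
$$

**Proof.** By Theorem 1, an unbiased $W$ is optimal exactly when $M\Sigma W=0$, and an optimal $W_0$ exists. Put $B=M\Sigma M$. Multiplying $W_0=G+MW_0$ by $M\Sigma$ gives $M\Sigma G=-BW_0$. Hence

$$
W^*=G+B^\dagger BW_0=G+MB^\dagger BW_0 ,
$$

where we used $B^\dagger B=BB^\dagger$, which holds as $B$ is symmetric, and $MB=B$. Thus $V_o'W^*=I$ and $M\Sigma W^*=-BW_0+BB^\dagger BW_0=0$. ∎

## 4 Example

Take $n=1$, $N=2$, $A=0$, $C_i=Q=R_i=1$ and $k\ge1$. Then $V_o=[1\ \ 1]'$. The error $\varepsilon^{(i)}$ equals $(w_{k-1}-v_k^{(i)})/2$ if the current packet of sensor $i$ arrives, and $w_{k-1}$ otherwise. Row reduction gives $a=\varepsilon^{(1)}$ and $r=\varepsilon^{(2)}-\varepsilon^{(1)}$, so $r$ measures the disagreement between the two estimates. The second row operation gives the following results.

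| Packets received | $(\Sigma_{11},\Sigma_{12},\Sigma_{22})$ | $S$ | Adjusted $a$ | Optimal $W'$ | $P_k^*$ |
|---|---|---|---|---|---|
| Both | $(\frac12,\frac14,\frac12)$ | $\frac12$ | $a+r/2$ | $[\frac12\ \ \frac12]$ | $\frac38$ |
| First only | $(\frac12,\frac12,1)$ | $\frac12$ | $a$ | $[1\ \ 0]$ | $\frac12$ |
| Neither | $(1,1,1)$ | $0$ | $a$ | $[1-X\ \ X]$, any $X$ | $1$ |

In the last row $\Sigma$ is singular, even though each sensor is locally observable.

**Remark 2.** In the second row $\Sigma_{12}=1/2$, whereas the explicit cross-covariance formula in Eq. (18) of Wu et al. (2020) gives $0$. When the holding times differ, that formula omits the correlation between the newer filter error and the process noise occurring between the two packets. Our proofs use only the definition of $\Sigma$ and are unaffected.

Theorems 1 and 2 also hold, as algebraic statements, for the matrix assembled from their Eqs. (17) and (18). That matrix is the covariance obtained from (A.1) below when the filter errors are replaced by a vector that has their joint steady-state covariance and is independent of the noises. Hence Remark 1 applies to it.

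## 5 Conclusion

Under collective observability, row operations split the local errors into the error of one unbiased estimate and a vector of disagreements orthogonal to it. In these coordinates the fusion problem and the linear program of Wu et al. (2020) visibly have the same optimal coefficients. The closed form follows, and so does stability for steady-state filters under Assumption 2.

## Appendix A: Proof of Proposition 1

Let $\eta_k^{(i)}=V_{i,o}'x_k-\hat\chi_k^{(i)}$ be the error of filter $i$. Fix an arrival history with holding times $\tau=(\tau_1,\dots,\tau_N)$ at time $k$. By (1),

$$
\varepsilon^{(i)}=V_{i,o}\Big(A_{i,o}^{\tau_i}\,\eta^{(i)}_{k-\tau_i}+\sum_{t=0}^{\tau_i-1}A_{i,o}^tV_{i,o}'w_{k-1-t}\Big). \tag{A.1}
$$

The gains are constant, so $\varepsilon$ is a linear function, depending only on $\tau$, of the filter errors at time $k-\max_i\tau_i$ and of the subsequent noises. In steady state the joint covariance of these variables does not depend on $k$. Hence $\operatorname{tr}P_k^*=f(\tau)$ for a function $f\ge0$ that is independent of $k$.

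By Assumption 2 and $\lambda_i>0$, there is $b>\max\{1,\rho^2(A)\}$ with $(1-\lambda_i)b<1$ for all $i$. The powers of $A/\sqrt b$ are bounded, and (1) gives $A_{i,o}^t=V_{i,o}'A^tV_{i,o}$. Therefore $\|A_{i,o}^t\|^2\le cb^t$ for some constant $c$. The terms in (A.1) are uncorrelated, so

$$
\mathbb E\|\varepsilon^{(i)}\|^2\le c\,b^{\tau_i}\Big(\mathbb E\|\eta_0^{(i)}\|^2+\frac{\operatorname{tr}Q}{b-1}\Big).
$$

Comparing the optimum with the fixed unbiased matrix $G$ of Section 3.3, we obtain, for a constant $c_1$,

$$
f(\tau)\le\operatorname{tr}(G'\Sigma G)\le\|G\|^2\,\mathbb E\|\varepsilon\|^2\le c_1\sum_{i=1}^N b^{\tau_i}.
$$

Now average over the arrivals. The holding times at time $k$ have the law of $\theta\wedge k:=(\min\{\theta_i,k\})_{i=1}^N$, where the $\theta_i$ are independent and $\mathbb P(\theta_i=t)=\lambda_i(1-\lambda_i)^t$ for $t\ge0$. The variables $f(\theta\wedge k)$ converge to $f(\theta)$. They are bounded by $c_1\sum_i b^{\theta_i}$, which is integrable because $(1-\lambda_i)b<1$. Dominated convergence gives

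$$
\lim_{k\to\infty}\operatorname{tr}\mathbb E[P_k^*]=\mathbb E[f(\theta)]<\infty . \qquad ∎
$$
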